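# Limits of the Dykstra-like algorithm for two convex functions with disjoint domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dykstra-like algorithm of Bauschke and Combettes computes the proximity operator of the sum of two proper lower semicontinuous convex functions whose domains meet. We ask what it can compute when this assumption is dropped. In an infinite-dimensional Hilbert space, its everywhere defined limits turn out to be exactly the resolvents of maximal monotone operators, whether or not these are subdifferentials. In finite dimension, every resolvent is obtained after adding auxiliary variables. We also locate the transition, in terms of the optimal value $\mu(t)$ of the problem in which the two functions are coupled by a quadratic penalty with parameter $t$. If $\mu(t)=o(\ln t)$, the limit agrees with a proximity operator wherever it exists. In infinite dimension, every growth bound larger than logarithmic allows all resolvents.

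**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47H09, 47J25, 65K05, 90C25.

**Keywords:** Dykstra's algorithm, firmly nonexpansive operator, maximal monotone operator, proximity operator, weak infeasibility

## 1 Introduction

In what follows, $\mathcal H$ denotes a real Hilbert space, $\langle\cdot\mid\cdot\rangle$ its scalar product, and $\Gamma_0(\mathcal H)$ its class of proper lower semicontinuous convex functions. The symbol $\to$ stands for convergence in norm.

Given $f,g\in\Gamma_0(\mathcal H)$ and $z\in\mathcal H$, the Dykstra-like algorithm starts from $x_0=z$, $p_0=q_0=0$ and iterates
$$
\begin{cases} y_n=\operatorname{prox}_g(x_n+p_n)\\ p_{n+1}=x_n+p_n-y_n\end{cases}
\qquad\text{and}\qquad
\begin{cases} x_{n+1}=\operatorname{prox}_f(y_n+q_n)\\ q_{n+1}=y_n+q_n-x_{n+1}.\end{cases}
\tag{1.1}
$$
Bauschke and Combettes proved the following extension of the theorem of Boyle and Dykstra [7]. Versions with more than two functions appear in [9, 12].

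**Theorem 1.1** [4, Theorem 3.3(i)] *If $\operatorname{dom}f\cap\operatorname{dom}g\neq\varnothing$, then $x_n\to\operatorname{prox}_{f+g}z$ and $y_n\to\operatorname{prox}_{f+g}z$.*

The iteration still makes sense when the domains are disjoint. For indicator functions, its behavior was determined by Bauschke and Borwein.

**Theorem 1.2** [3] *Let $f$ and $g$ be the indicator functions of nonempty closed convex sets $U$ and $V$, and let $E$ be the set of points of $U$ nearest to $V$. If $E\ne\varnothing$, then $(x_n)$ converges strongly to the projection of $z$ onto $E$. Otherwise, $\|x_n\|\to+\infty$.*

For other methods applied to infeasible problems, limits have similarly been identified with solutions to a minimally shifted problem; see [5] for the Douglas–Rachford algorithm and [1] for augmented Lagrangian methods. This description is unavailable when the domains are disjoint but at distance zero, a situation called weakly infeasible in [14]. Yet (1.1) may well converge there. For instance, take $\varphi\in\Gamma_0(\mathbb R)$, let $f(\xi_1,\xi_2)=\varphi(\xi_1)-\ln\xi_2$, and let $g$ be the indicator function of $\mathbb R\times\{0\}$. Then $f+g\equiv+\infty$, but $x_n\to(\operatorname{prox}_\varphi z_1,0)$, as if an infinite constant had been subtracted from $f+g$.

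In all these instances of (1.1), the limit is a proximity operator as a function of $z$. This leads to a question that does not seem to have been raised: *which operators are limits of* (1.1)? The answer depends on the growth of
$$
\mu(t)=\min_{x,y\in\mathcal H}\ f(x)+g(y)+\frac t2\|x-y\|^2+\frac12\|y\|^2\qquad(t>0),
\tag{1.2}
$$
a nondecreasing function which is bounded above in the setting of Theorem 1.1.

In Section 2, we show that the limit is always firmly nonexpansive on the set where it exists. If $\kappa=\liminf_{t\to+\infty}\mu(t)/\ln t$ is finite, it lies there within uniform distance $2\sqrt\kappa$ of a proximity operator. Section 3 contains the converse. When $\mathcal H$ is infinite-dimensional, *every* firmly nonexpansive operator on $\mathcal H$ is the limit of (1.1) for some $f$ and $g$, and $\mu(t)/\ln t$ can be made to grow as slowly as desired. Thus two convex functions can produce the resolvent of a skew operator. In finite dimension the same holds after adding variables, and the order $\sqrt\kappa$ is optimal.

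## 2 The limit operator of two convex functions

**Notation 2.1** Fix $f,g\in\Gamma_0(\mathcal H)$. Let $Z$ be the set of all $z$ for which the sequence $(x_n)$ in (1.1) converges weakly, and let $Dz$ be the weak limit. An operator $T$ is firmly nonexpansive if
$$\|Tz-Tz'\|^2+\|(z-Tz)-(z'-Tz')\|^2\le\|z-z'\|^2$$
on its domain or, equivalently, if $2T-\operatorname{Id}$ is nonexpansive. By Minty's theorem, the firmly nonexpansive operators with domain $\mathcal H$ are the resolvents of the maximal monotone operators.

As in [4], induction in (1.1) gives
$$
z=x_n+p_n+q_n=y_n+p_{n+1}+q_n,\qquad q_{n+1}\in\partial f(x_{n+1}),\qquad p_{n+1}\in\partial g(y_n).
\tag{2.1}
$$
For $n\geq1$, set $d_n=q_n-q_{n-1}=y_{n-1}-x_n$. Since $q_{n+1}=\operatorname{prox}_{f^*}(z-\operatorname{prox}_{g^*}(z-q_n))$, the sequence $(\|d_n\|)$ is nonincreasing.

Define $\mu_z(t)$ as in (1.2), with $\|y-z\|^2$ in place of $\|y\|^2$. The minimum is attained at a unique pair $(\hat w_t,w_t)$, and we set $\delta_t=\|\hat w_t-w_t\|$. Note that $w_t=\operatorname{prox}_{f_t+g}z$, where $f_t=\inf_x\big(f(x)+t\|x-\cdot\|^2/2\big)$. Testing the problem with parameter $s$ at $(\hat w_t,w_t)$ gives
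$$
\frac{t-s}2\,\delta_t^2\le\mu_z(t)-\mu_z(s)\qquad(0<s<t).
\tag{2.2}
$$
Write $w_t^0$ for $w_t$ when $z=0$. For $t\ge1$, strong convexity of $f_1+g+\|\cdot\|^2/2$ yields $\|w_t^0-w_1^0\|^2\le2(\mu(t)-\mu(1))$. Hence, for fixed $z$,
$$
\mu_z(t)\le\mu(t)+\|z\|\,\|w_t^0\|+\tfrac12\|z\|^2\le\mu(t)+O\big(1+\sqrt{\mu(t)-\mu(1)}\big).
\tag{2.3}
$$

**Proposition 2.2** *The operator $D\colon Z\to\mathcal H$ is firmly nonexpansive.*

*Proof.* Run (1.1) from two points of $Z$, and let $\Delta$ denote the difference of corresponding quantities. By (2.1) and monotonicity,
$$
\|\Delta y_n\|^2+\|\Delta p_{n+1}\|^2\le\|\Delta z-\Delta q_n\|^2,\qquad
\|\Delta x_{n+1}\|^2+\|\Delta q_{n+1}\|^2\le\|\Delta z-\Delta p_{n+1}\|^2 .
$$
Adding these and using $\Delta p_{n+1}+\Delta q_n=\Delta z-\Delta y_n$, we get
$$
\|\Delta x_{n+1}\|^2+\|\Delta z-\Delta y_n\|^2+\|\Delta q_{n+1}\|^2\le\|\Delta z\|^2+\|\Delta q_n\|^2.
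\tag{2.4}
$$
In particular, $\|\Delta q_N\|^2\le N\|\Delta z\|^2$. The means of $\Delta y_n$ and of $\Delta x_{n+1}$ over $0\le n<N$ differ by $\Delta q_N/N$, so both converge weakly to $\Delta(Dz)$. It remains to average (2.4) and use the convexity and weak lower semicontinuity of $\|\cdot\|^2$. $\square$

Next, we compare the iterates with the penalty path. No assumption is made on the domains.

**Proposition 2.3** *For every $z\in\mathcal H$ and $n\ge1$, we have $\|x_n-w_n\|\le\sqrt{2n}\,\delta_n$ and $\|d_{2n}\|\le4\delta_n$.*

*Proof.* Set $\Psi(p,q)=f^*(q)+g^*(p)+\|z-p-q\|^2/2$ and $\Psi_m=\Psi(p_m,q_m)$, which is finite for $m\geq1$. We start with the standard descent inequality for this dual function (compare [8]). If $a+b+w=z$ and $m\ge1$, then (2.1) yields
$$
\begin{aligned}
\Psi(b,a)-\Psi_m&\ge\langle x_m\mid a-q_m\rangle+\langle y_{m-1}\mid b-p_m\rangle+\tfrac12\|w\|^2-\tfrac12\|x_m\|^2\\
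&=\tfrac12\|q_m-a\|^2-\tfrac12\|q_{m-1}-a\|^2+\tfrac12\|y_{m-1}-w\|^2.
\end{aligned}
$$
The choice $(b,a)=(p_{m-1},q_{m-1})$ shows that $\Psi_{m-1}-\Psi_m\ge\|d_m\|^2/2$ for $m\ge2$. Summation therefore gives, for arbitrary $(b,a)$,
$$
2m\big(\Psi_m-\Psi(b,a)\big)\le\|a\|^2-\|q_m-a\|^2.
\tag{2.5}
$$
Now take $a=n(w_n-\hat w_n)\in\partial f(\hat w_n)$ and $b=z-w_n-a\in\partial g(w_n)$. Then $\|a\|=n\delta_n$ and
$$
\begin{aligned}
\Psi_m-\Psi(b,a)&\ge\langle\hat w_n\mid q_m-a\rangle+\langle w_n\mid p_m-b\rangle+\tfrac12\|x_m\|^2-\tfrac12\|w_n\|^2\\
&=\tfrac12\|x_m-w_n\|^2-\tfrac1n\langle a\mid q_m-a\rangle.
\end{aligned}
\tag{2.6}
$$
For $m=n$, (2.5) and (2.6) give
$$n\|x_n-w_n\|^2\le\|a\|^2+2\langle a\mid q_n-a\rangle-\|q_n-a\|^2\le2\|a\|^2,$$
which is the first claim. For $m=2n$, they give $\|q_{2n}-a\|^2\le\|a\|^2+4\|a\|\,\|q_{2n}-a\|$, whence $\|q_{2n}-a\|\le5\|a\|$. Consequently,
$$
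\frac n2\|d_{2n}\|^2\le\Psi_n-\Psi_{2n}\le\frac{\|a\|^2}{2n}+\frac{5\|a\|^2}n,
$$
that is, $\|d_{2n}\|^2\le11\delta_n^2$. $\square$

The following theorem describes what survives of Theorem 1.1 when the domains are disjoint.

**Theorem 2.4** *Let $f,g\in\Gamma_0(\mathcal H)$ and set $\kappa=\liminf_{t\to+\infty}\mu(t)/\ln t\in[0,+\infty]$.*

(i) *If $z\in\mathcal H$ satisfies $\mu_z(2t)-\mu_z(t)\to0$ as $t\to+\infty$, then $x_n-\operatorname{prox}_{f_n+g}z\to0$.*

(ii) *If $\kappa<+\infty$, there exists $\varphi\in\Gamma_0(\mathcal H)$ such that*
$$
(\forall z\in Z)\quad\|Dz-\operatorname{prox}_\varphi z\|\le2\sqrt\kappa.
\tag{2.7}
$$
*In particular, if $\mu(t)=o(\ln t)$, then $D$ is the restriction of a proximity operator.*

*Proof.* (i): By Proposition 2.3 and (2.2), $\|x_n-w_n\|^2\le8\big(\mu_z(n)-\mu_z(n/2)\big)$.

(ii): We may assume that $Z\ne\varnothing$. Choose integers $N_k\to+\infty$, $N_k\geq 2$, with $\mu(N_k)/\ln N_k\to\kappa$, and set
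$$
H_k=\sum_{n=2}^{N_k}\frac1n\qquad\text{and}\qquad R_k=\frac1{H_k}\sum_{n=2}^{N_k}\frac1n\operatorname{prox}_{f_n+g}.
$$
Let $z\in Z$. By Proposition 2.3 and (2.2),
$$
\Big\|\frac1{H_k}\sum_{n=2}^{N_k}\frac{x_n}n-R_kz\Big\|^2\le\frac2{H_k}\sum_{n=2}^{N_k}\delta_n^2\le\frac{4\big(\mu_z(N_k)-\mu_z(1)\big)}{H_k}.
\tag{2.8}
$$
By (2.3), the upper limit of the right-hand side is at most $4\kappa$. The means of $(x_n)$ in (2.8) converge weakly to $Dz$. Thus $(R_kz)$ is bounded for $z\in Z$, and hence for all $z\in\mathcal H$, because each $R_k$ is nonexpansive.

Let $R$ be the pointwise weak limit of $(R_k)$ along a free ultrafilter. Then $\|Dz-Rz\|\le2\sqrt\kappa$ on $Z$. Moreover, $R$ inherits nonexpansiveness and cyclic monotonicity from the operators $R_k$. By Rockafellar's theorem [13], it is a selection of the subdifferential of a convex function. A nonexpansive operator with this property is a proximity operator [10, Section 10]. $\square$

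**Remark 2.5** If the domains meet, the hypothesis of (i) holds because $\mu_z$ is nondecreasing and bounded above. Theorem 1.1 then follows from the classical fact that $w_t\to\operatorname{prox}_{f+g}z$. Item (ii) does not assert that the algorithm converges.

## 3 The resolvent of a monotone operator as a limit operator

We shall prescribe approximate orbits of (1.1) for all $z$ at once, and then find convex functions that fit them. The corrections will contain an auxiliary component $h(t,z)$, where $t$ plays the role of $n$. It is designed so that the differential form $\langle\dot h\mid d_zh\rangle$ reproduces $\langle Tz\mid dz\rangle$, which need not be closed. This is achieved by rapid rotation on a complex sphere, and convexity is secured by a further coordinate that moves with decreasing speed.

**Notation 3.1** Let $\mathcal G$ be a real Hilbert space and set $\mathcal C=(\mathcal G\oplus i\mathcal G)\times\mathbb C$. Its Hermitian product $(\cdot,\cdot)$ is antilinear in the first variable, and $\operatorname{Re}(\cdot,\cdot)$ makes it a real Hilbert space.

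A *motion* is a map $h$ from $[0,+\infty[\,\times\mathcal G$ to a real Hilbert space such that $h(\cdot,z)$ is $C^1$, $h(0,z)=0$, and the speed $\|\dot h(t,z)\|$ does not depend on $z$. Given two pairs $(t,z)$ and $(s,z')$, we write
$$
G(h)=\langle\dot h(s,z')\mid h(t,z)-h(s,z')\rangle-\int_s^t\|\dot h\|^2 .
$$
Fix a smooth function $\chi\colon\mathbb R\to[0,1]$, positive exactly on $]1,4[$, such that $\lambda=\chi^3$ satisfies $\sum_{j\in\mathbb Z}\lambda(2^{-j}t)=1$ for $t>0$. It is obtained by normalizing any smooth bump function. We let $\tau(s,t)$ be the length of the part of $[1,4]$ lying between $s$ and $t$.

Finally, we recall the elementary convex interpolation principle (see [13, 15]). If a nonempty family of triples $(u_\alpha,x_\alpha,\phi_\alpha)\in\mathcal H\times\mathcal H\times\mathbb R$ satisfies
$$
\phi_\alpha-\phi_{\alpha'}-\langle x_{\alpha'}\mid u_\alpha-u_{\alpha'}\rangle\ge0\quad\text{for all }\alpha,\alpha',
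\tag{3.1}
$$
then there is $f\in\Gamma_0(\mathcal H)$ with $f^*(u_\alpha)=\phi_\alpha$ and $u_\alpha\in\partial f(x_\alpha)$ for all $\alpha$. Indeed, one can take $f^*=\sup_\alpha\big(\phi_\alpha+\langle x_\alpha\mid\cdot-u_\alpha\rangle\big)$.

We first check that approximate orbits are enough.

**Lemma 3.2** *Let $f,g\in\Gamma_0(\mathcal H)$ satisfy $\mu(t)=O(\ln^2t)$, and let $z\in\mathcal H$. For $n\ge n_0$, let $\tilde q_n\in\partial f(\tilde x_n)$ and $\tilde p_n\in\partial g(\tilde y_n)$. Set $c_n=z-\tilde p_n-\tilde q_n$ and $r_n=\tilde q_n-\tilde q_{n-1}-\tilde y_n+\tilde x_n$, and suppose that*
$$
\|\tilde x_n-c_n\|+\|\tilde y_n-c_n\|=O(n^{-1/2}\ln n)\qquad\text{and}\qquad\sum_{n_0<m\le n}\|r_m\|=O(\ln n).
$$
*Then the sequences in* (1.1) *satisfy $x_n-c_n\to0$ and $y_n-x_{n+1}\to0$.*

*Proof.* By (2.2), (2.3), Proposition 2.3, and the monotonicity of $(\|d_n\|)$, we have $\|d_n\|=O(n^{-1/2}\ln n)$. The same bound holds for $\tilde d_n=\tilde y_n-\tilde x_n$ and $b_n=d_n+c_n-\tilde y_n$. Set $e_n=q_n-\tilde q_n$. Monotonicity of $\partial f$ and $\partial g$ gives
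$$
\begin{aligned}
0&\le\langle x_n-\tilde x_n\mid e_n\rangle+\langle y_{n-1}-\tilde y_n\mid c_n-x_n-e_n\rangle\\
&=\langle\tilde d_n-d_n\mid e_n\rangle-\langle x_n-c_n+b_n\mid x_n-c_n\rangle,
\end{aligned}
$$
and therefore
$$
\|x_n-c_n\|^2+2\langle d_n-\tilde d_n\mid e_n\rangle\le\|b_n\|^2.
\tag{3.2}
$$
Since $e_n-e_{n-1}=d_n-\tilde d_n-r_n$, it follows that
$$\|e_n\|^2-\|e_{n-1}\|^2\le2\langle e_n-e_{n-1}\mid e_n\rangle\le\|b_n\|^2+2\|r_n\|\,\|e_n\|.$$
Thus $M_n=\max_{n_0\le m\le n}\|e_m\|$ satisfies $M_n^2\le O(\ln^3n)+O(\ln n)M_n$, so that $M_n=O(\ln^{3/2}n)$. Now (3.2) shows that $x_n-c_n\to0$. $\square$

The next lemma is an explicit, quantitative instance of an idea of Narasimhan and Ramanan [11]: every unitary connection on a line bundle can be induced by a map into a complex sphere.

**Lemma 3.3** *Let $S\colon\mathcal G\to\mathcal G$ be Lipschitz continuous, let $B\subset\mathcal G$ be a closed ball, and let $\varepsilon>0$. There exist $R>0$ and a Lipschitz continuous map $\xi\colon B\to\mathcal C$ such that $\|\xi\|\equiv R$ and*
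$$
(\forall z,z'\in B)\quad\Big|\operatorname{Im}\big(\xi(z'),\xi(z)\big)-\tfrac12\langle Sz+Sz'\mid z-z'\rangle\Big|\le\varepsilon\|z-z'\|^2.
$$

*Proof.* Set $\zeta(z)=Sz+iz/2$ and, for $R\ge1+2\sup_B\|\zeta\|$,
$$
\xi_0=\Big(\zeta,\sqrt{R^2-\|\zeta\|^2}\Big)\in\mathcal C,\qquad\vartheta(z)=\frac{\langle Sz\mid z\rangle}{2R^2},\qquad\xi=e^{i\vartheta}\xi_0.
$$
Write $\ell=\|z-z'\|$, $\sigma=\vartheta(z)-\vartheta(z')$, and
$$I=\operatorname{Im}\big(\xi_0(z'),\xi_0(z)\big)=\tfrac12\big(\langle Sz'\mid z\rangle-\langle Sz\mid z'\rangle\big).$$
With constants independent of $R$, we have $\sigma=O(\ell/R^2)$, $I=O(\ell)$, and $\|\xi_0(z)-\xi_0(z')\|=O(\ell)$. Hence
$$
\operatorname{Im}\big(\xi(z'),\xi(z)\big)=\Big(R^2-\tfrac12\|\xi_0(z)-\xi_0(z')\|^2\Big)\sin\sigma+I\cos\sigma=R^2\sigma+I+O(\ell^3/R^2).
$$
Since $R^2\sigma+I=\frac12\langle Sz+Sz'\mid z-z'\rangle$ and $\ell$ is bounded, a large $R$ will do. $\square$

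**Lemma 3.4** *Let $S\colon\mathcal G\to\mathcal G$ be such that $2S-\operatorname{Id}$ has Lipschitz constant $\rho<1$, and let $B\subset\mathcal G$ be a closed ball. There exists a motion $\eta$ with values in $\mathcal C$ such that the following hold for all sufficiently large $K$.*

(i) *$\eta$ and $\dot\eta$ vanish for $t\notin\,]1,4[$ and are bounded by $K$, and $\dot\eta(\cdot,z)$ is $K$-Lipschitz for every $z\in\mathcal G$.*

(ii) *Set $\gamma(t)=K\int_0^t\max\{5-r,0\}\,dr$ and $h=(\eta,\gamma)$. Then, for $s,t\ge0$ and $z,z'\in B$, with the convention $0/0=0$,*
$$
G(h)\ge\lambda(s)\langle Sz'\mid z-z'\rangle+\frac{\|\lambda(t)Sz-\lambda(s)Sz'\|^2}{\lambda(t)+\lambda(s)}+\tau(s,t)^2.
\tag{3.3}
$$

*Proof.* Set $\varepsilon=(1-\rho^2)/24$, $\ell=\|z-z'\|$, and $\tau=\tau(s,t)$. The assumption on $S$ reads
$$
\tfrac12\langle Sz-Sz'\mid z-z'\rangle\ge\tfrac12\|Sz-Sz'\|^2+3\varepsilon\ell^2.
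\tag{3.4}
$$
Take $\xi$ and $R$ from Lemma 3.3, and extend $\xi$ to $\mathcal G$ by composing it with the projector onto $B$. Choose $c>0$ such that $c\,\|\dot\chi\|_\infty\operatorname{Lip}(\xi)^2\le\varepsilon$. Let $\theta$ be a primitive of $1/(c\chi)$ on $]1,4[$, and set $a=\sqrt c\,\chi^2e^{i\theta}$ on that interval and $a=0$ elsewhere. On $]1,4[$,
$$
\dot a=\sqrt c\,\chi\,(2\dot\chi+i/c)e^{i\theta},\qquad
\ddot a=\sqrt c\,\big(2\chi\ddot\chi+(2\dot\chi+i/c)(\dot\chi+i/c)\big)e^{i\theta}.
$$
Thus $a$ has a Lipschitz continuous derivative on $\mathbb R$, and $\overline{\dot a}\,a=\lambda\,(2c\dot\chi-i)$. The motion $\eta(t,z)=a(t)\xi(z)$ satisfies (i).

Below, $C$ denotes constants independent of $s,t\geq0$ and $z,z'\in B$. Set $\Xi=(\xi(z'),\xi(z))-R^2$. Then $|\Xi|\le C\ell$, $\operatorname{Re}\Xi=-\|\xi(z)-\xi(z')\|^2/2$, and
$$
G(\eta)=\operatorname{Re}\Big[\overline{\dot a(s)}\,a(s)\,\Xi\Big]+\operatorname{Re}\Big[\overline{\dot a(s)}\,\big(a(t)-a(s)\big)\,\Xi\Big]+R^2\operatorname{Re}\int_s^t\overline{\big(\dot a(s)-\dot a(r)\big)}\,\dot a(r)\,dr.
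$$
The first term equals $\lambda(s)\big(\operatorname{Im}\Xi-c\dot\chi(s)\|\xi(z)-\xi(z')\|^2\big)$. Since $|\dot a(s)|\le C\chi(s)$ and $|a(t)-a(s)|\le C(\chi(s)\tau+\tau^2)$, the second has modulus at most $C(\chi(s)^2\tau\ell+\tau^2)$. The third has modulus at most $C\tau^2$. Lemma 3.3 and (3.4) therefore yield
$$
G(\eta)\ge\lambda(s)\Big(\langle Sz'\mid z-z'\rangle+\tfrac12\|Sz-Sz'\|^2+\varepsilon\ell^2\Big)-C\big(\chi(s)^2\tau\ell+\tau^2\big).
\tag{3.5}
$$
Next, put $\lambda_\pm=\lambda(t)\pm\lambda(s)$. As $|\chi(t)-\chi(s)|\le C\tau$, we have $|\lambda_-|\le C(\chi(s)^2\tau+\tau^2)$ and $\lambda_-^2\le C\lambda_+\tau^2$. The quotient in (3.3) is
$$
\begin{aligned}
&\frac{\lambda_+}4\|Sz-Sz'\|^2+\frac{\lambda_-}2\langle Sz-Sz'\mid Sz+Sz'\rangle+\frac{\lambda_-^2}{4\lambda_+}\|Sz+Sz'\|^2\\
&\qquad\le\frac{\lambda(s)}2\|Sz-Sz'\|^2+C\big(\chi(s)^2\tau\ell+\tau^2\big).
\end{aligned}
\tag{3.6}
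$$
By Young's inequality, $C\chi(s)^2\tau\ell\le\varepsilon\lambda(s)\ell^2+C^2\tau^2/(4\varepsilon)$. Hence (3.5) and (3.6) show that $G(\eta)$ is at least the right-hand side of (3.3) minus $C\tau^2$. Finally,
$$
G(\gamma)=\int_{\min\{s,t\}}^{\max\{s,t\}}|\dot\gamma(s)-\dot\gamma(r)|\,\dot\gamma(r)\,dr\ge\frac{K^2\tau^2}2,
$$
because $\dot\gamma$ is nonincreasing and nonnegative, and on $[1,4]$ it is at least $K$ and has slope $-K$. Since $G(h)=G(\eta)+G(\gamma)$, (3.3) holds for large $K$. $\square$

We now use one such motion on each dyadic time scale.

**Notation 3.5** Let $T\colon\mathcal G\to\mathcal G$ be firmly nonexpansive. Let $(P_k)_{k\ge1}$ be the projectors onto a nondecreasing sequence of closed subspaces $\mathcal G_k$ with dense union, and set
$$
S_k=P_k\circ\frac{kT+\operatorname{Id}/2}{k+1}\circ P_k .
$$
Then $\|S_kz\|\le\|z\|+\|T0\|$ and $S_kz\to Tz$. On $\mathcal G_k$, the operator $2S_k-\operatorname{Id}$ has Lipschitz constant $k/(k+1)$. Apply Lemma 3.4 in $\mathcal G_k$ and compose with $P_k$. This gives a motion $h^k$ on $\mathcal G$ with values in $\mathcal C\times\mathbb R$, and a constant $K_k$, for which (3.3) holds with $S=S_k$ whenever $\|z\|,\|z'\|\le k+1$. We take $(K_k)$ nondecreasing.

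Given integers $6=j_1<j_2<\cdots$, put $k_j=k$ for $j_k\le j<j_{k+1}$. For $j\geq 6$, define
$$
h_j(t,z)=2^{j/2}h^{k_j}(2^{-j}t,z),\qquad\lambda_j(t)=\lambda(2^{-j}t),\qquad F(t,z)=\sum_{j\ge6}\lambda_j(t)S_{k_j}z.
$$
For $t\ge2^7$ we have $\sum_{j\ge6}\lambda_j(t)=1$, and we let $k(t)$ be the integer $k$ such that $2^{j_k+1}\le t<2^{j_{k+1}+1}$. Then
$$
\lambda_j(t)>0\quad\Rightarrow\quad k_j\in\{k(t),k(t)+1\}.
\tag{3.7}
$$
A pair $(t,z)$ is *admissible* if $t\ge2^7$ and $\|z\|\le k(t)$. Two admissible pairs $(t,z)$ and $(s,z')$ are *near* if $|k(t)-k(s)|\le1$.

**Proposition 3.6** *Let $\omega\colon[1,+\infty[\,\to[1,+\infty[$ be nondecreasing and unbounded, with $\omega(2t)\le\omega(t)+1$. Let $(\beta_k)$ be nonnegative numbers. Then $(j_k)$ can be chosen so that the following hold.*

(i) *For all admissible pairs $(t,z)$ and $(s,z')$,*
$$
\sum_jG(h_j)\ge\langle F(s,z')\mid z-z'\rangle+\tfrac12\|F(t,z)-F(s,z')\|^2+\beta,
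$$
*where $\beta=0$ if the pairs are near, and $\beta=\beta_{\max\{k(s),k(t)\}}$ otherwise.*

(ii) *For every $z$, $F(t,z)\to Tz$ as $t\to+\infty$, and the variation of $F(\cdot,z)$ on $[0,t]$ is $O(\ln t)$.*

(iii) *The suprema and the total variations of the functions $\dot h_j(\cdot,z)$ are summable in $j$, and $\sum_j\|\dot h_j(t,z)\|=O\big(\sqrt{\omega(t)/t}\big)$.*

*Proof.* For $k\ge2$, choose $j_k$ so large that
$$
K_k^2\le K_1^2\,\omega(2^{j_k})\qquad\text{and}\qquad9(j_k-j_{k-1}-1)\ge\beta_k+k(k+\|T0\|).
\tag{3.8}
$$

(i): The value of $G(h_j)$ at times $s,t$ is that of $G(h^{k_j})$ at times $2^{-j}s,2^{-j}t$. Thus (3.3) holds for $h_j$, with $\lambda_j$, $S_{k_j}$, and $\tau_j=\tau(2^{-j}s,2^{-j}t)$, provided that $\|z\|,\|z'\|\le k_j+1$. Since $\sum_j(\lambda_j(t)+\lambda_j(s))=2$, the Cauchy–Schwarz inequality shows that the quotients in these inequalities add up to at least $\|F(t,z)-F(s,z')\|^2/2$.

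Suppose that the pairs are near. If $\lambda_j(s)+\lambda_j(t)>0$, the proviso holds by (3.7). If not, neither side of the $j$th inequality depends on $(z,z')$, so it holds as well. Summation over $j$ gives the claim.

Otherwise, let $k=\max\{k(s),k(t)\}$. In the $j$th inequality, replace $z$ by $0$ if $\lambda_j(t)=0$, and $z'$ by $0$ if $\lambda_j(s)=0$. The proviso now holds by (3.7). The replacements change neither $G(h_j)$ nor the quotient, and they change the sum of the linear terms by at most $k(k+\|T0\|)$. On the other hand, $\min\{s,t\}<2^{j_{k-1}+1}$ and $\max\{s,t\}\ge2^{j_k+1}$. Hence $\tau_j=3$ for $j_{k-1}<j<j_k$, and (3.8) gives the claim.

(ii): $F(t,z)$ is a convex combination of $S_{k(t)}z$ and $S_{k(t)+1}z$ for $t\geq2^7$. Moreover, at most $\log_2t$ of the functions $\lambda_j$ are nonzero on $[0,t]$, and they all have the same total variation.

(iii): The function $\dot h_j(\cdot,z)$ vanishes on $[5\cdot2^j,+\infty[$. Its supremum and its total variation are at most
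$$8K_{k_j}2^{-j/2}\le8K_1\sqrt{2^{-j}\omega(2^j)}.$$
Since $\omega(2^j)\le\omega(t)+1+\max\{0,\log_2(2^j/t)\}$ for $t\ge1$, the sum of these bounds over $2^j>t/5$ is finite and is $O(\sqrt{\omega(t)/t})$. $\square$

We can now prove the main result.

**Theorem 3.7** *Suppose that $\mathcal H$ is infinite-dimensional, and let $T\colon\mathcal H\to\mathcal H$. The following are equivalent.*

(i) *$T$ is the resolvent of a maximal monotone operator.*

(ii) *There exist $f,g\in\Gamma_0(\mathcal H)$ such that, for every $z\in\mathcal H$, the sequence $(x_n)$ in* (1.1) *converges weakly to $Tz$.*

(iii) *For every nondecreasing unbounded function $\omega\colon[1,+\infty[\,\to[1,+\infty[$, there exist $f,g\in\Gamma_0(\mathcal H)$ such that $\mu(t)=O(\omega(t)\ln t)$ and, for every $z\in\mathcal H$, $x_n\to Tz$ and $y_n\to Tz$.*

*Proof.* Clearly (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) follows from Proposition 2.2. Assume (i). Replacing $\omega$ by the smaller function $t\mapsto\inf_{1\le s\le t}\big(\omega(s)+\log_2(t/s)\big)$, which is still nondecreasing and unbounded, we may suppose that $\omega(2t)\le\omega(t)+1$. In particular, $\omega(t)=O(\ln t)$.

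Write $\mathcal H=\bigoplus_{j\ge1}(\mathcal H_j^+\oplus\mathcal H_j^-)$, with all summands isometric to $\mathcal H$. We use Notation 3.5 with $\mathcal G=\mathcal H$ and $\mathcal G_k=\bigoplus_{j\le k}(\mathcal H_j^+\oplus\mathcal H_j^-)$; the integers $j_k$ will be chosen below. Let $Q_k^\pm$ be the projector onto $\bigoplus_{j>k}\mathcal H_j^\pm$, let $U_j^\pm\colon\mathcal C\times\mathbb R\to\mathcal H_j^\pm$ be real linear isometries, and set
$$
h^\pm=\frac1{\sqrt2}\sum_{j\ge6}U_j^\pm h_j,\qquad P(t,z)=P_{k(t)+2}\,z,\qquad W(t,z)=\tfrac12\big(Q^-_{k(t)+2}-Q^+_{k(t)+2}\big)z.
$$
For any choice of $(j_k)$ as in Proposition 3.6, $h^+$ and $h^-$ are motions with the same speed, and $G(h^\pm)=\frac12\sum_jG(h_j)$. At an admissible pair $(t,z)$, define
$$
u^\pm=\tfrac12(z-F)\pm(W+h^+-h^-),\qquad x^\pm=F-\dot h^\pm,\qquad\phi=-\tfrac14\|F\|^2-\int_0^t\|\dot h^+\|^2.
\tag{3.9}
$$

We claim that $(j_k)$ can be chosen so that both families $(u^\pm,x^\pm,\phi)$ satisfy (3.1). By symmetry, it suffices to treat the sign $+$. Let $\Delta$ denote the value at $(t,z)$ minus the value at $(s,z')$. We have $z/2+W=P/2+Q^-_{k(t)+2}z$, and $\dot h^+$ is orthogonal to every $\mathcal H_j^-$. Expanding, we therefore obtain
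$$
\Delta\phi-\langle x^+(s,z')\mid\Delta u^+\rangle
=\frac12\Big(\sum_jG(h_j)-\langle F(s,z')\mid z-z'\rangle-\tfrac12\|\Delta F\|^2\Big)-X_1+X_2,
\tag{3.10}
$$
where
$$
X_1=\langle F(s,z')\mid\Delta(W+h^+-h^-)\rangle\qquad\text{and}\qquad X_2=\tfrac12\langle\dot h^+(s,z')\mid\Delta(P-F)\rangle.
$$
Let $l$ and $k$ be the minimum and the maximum of $k(s)$ and $k(t)$. By (3.7), $F(s,z')\in\mathcal G_{k+1}$ and $\Delta(P-F)\in\mathcal G_{k+2}$. Hence only the motions $h_j$ with $j\le k+2$ contribute to $X_1$ and $X_2$.

If the pairs are near, then $k\le l+1$. For $j\le k+2$ we then have
$$5\cdot2^j<2^{l+6}\le2^{j_l+1}\le\min\{s,t\},$$
so that $\dot h_j(s,z')=0$ and $\Delta h_j=0$. Also, $\Delta W$ is orthogonal to $\mathcal G_{l+2}\supset\mathcal G_{k+1}$. Thus $X_1=X_2=0$.

In general, for $j\le k+2$ we have $k_j\le k+2$, whence $\|\dot h_j\|\le6K_{k+2}$ and $\|h_j\|\le30\cdot2^{j/2}K_{k+2}$. At both pairs, $F$, $P$, and $W$ have norm at most $k+\|T0\|$. Consequently $|X_1|+|X_2|\le\beta_k/2$ for some $\beta_k$ that depends only on $k$, $\|T0\|$, and $K_{k+2}$, and *not on the integers $j_1,j_2,\dots$* We choose these integers by applying Proposition 3.6 to this sequence $(\beta_k)$. Then (3.10) is nonnegative in all cases, which proves the claim.

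We thus obtain $f,g\in\Gamma_0(\mathcal H)$ such that, at every admissible pair,
$$
u^+\in\partial f(x^+),\qquad u^-\in\partial g(x^-),\qquad f^*(u^+)=g^*(u^-)=\phi.
$$
To estimate $\mu$, evaluate (3.9) at $(t,0)$. By Proposition 3.6(iii), $x^-$ and $u^++u^-$ are bounded, while
$$\|x^+-x^-\|=O\big(\sqrt{\omega(t)/t}\big),\qquad\|u^+\|=O\big(\sqrt{t\omega(t)}\big),\qquad\phi=O(\omega(t)\ln t).$$
Testing (1.2) at $(x^+,x^-)$ and using the Fenchel equality, we get
$$
\mu(t)\le\langle x^-\mid u^++u^-\rangle+\langle x^+-x^-\mid u^+\rangle-2\phi+\frac t2\|x^+-x^-\|^2+\frac12\|x^-\|^2=O(\omega(t)\ln t).
\tag{3.11}
$$

Finally, fix $z\in\mathcal H$. For large $n$ the pair $(n,z)$ is admissible, and we let $(\tilde x_n,\tilde y_n,\tilde q_n,\tilde p_n)$ be the value of $(x^+,x^-,u^+,u^-)$ there. In the notation of Lemma 3.2, $c_n=F(n,z)$. With $H=h^+-h^-$ and the argument $z$ suppressed,
$$
r_n=-\tfrac12\big(F(n)-F(n-1)\big)+\big(W(n)-W(n-1)\big)+\big(H(n)-H(n-1)-\dot H(n)\big).
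$$
Up to time $n$, the variation of $F$ is $O(\ln n)$, and $W$ has at most $\log_2n$ jumps, each of norm at most $\|z\|$. The norms of the last terms add up to at most the total variation of $\dot H$, which is finite. The remaining hypotheses of Lemma 3.2 follow from (3.11) and Proposition 3.6(iii). Since $F(n,z)\to Tz$, we conclude that $x_n\to Tz$ and $y_n\to Tz$. $\square$

If auxiliary variables are allowed, the dimension can be finite and $g$ can be the indicator function of a subspace.

**Theorem 3.8** *Let $\mathcal G$ be any real Hilbert space and let $T\colon\mathcal G\to\mathcal G$ be firmly nonexpansive. Set $\mathcal K=\mathcal G^6\times\mathbb R^7$ and $\mathcal H=\mathcal G\times\mathcal K$, and let $g$ be the indicator function of $\mathcal G\times\{0\}$.*

(i) *For every $\omega$ as in Theorem* 3.7(iii), *there exists $f\in\Gamma_0(\mathcal H)$ such that $\mu(t)=O(\omega(t)\ln t)$ and, from every starting point $(z,v)\in\mathcal G\times\mathcal K$, $x_n\to(Tz,0)$ and $y_n\to(Tz,0)$.*

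(ii) *Suppose that $2T-\operatorname{Id}$ has Lipschitz constant less than $1$, and let $B\subset\mathcal G$ be a closed ball. There exists $f\in\Gamma_0(\mathcal H)$ such that $\mu(t)=O(\ln t)$ and the same convergence holds from every $(z,v)\in B\times\mathcal K$.*

*Proof.* (i): Modify $\omega$ as before, and apply Proposition 3.6 with $P_k=\operatorname{Id}$ and $\beta_k=0$. Write $h_j=(\eta_j,\gamma_j)$ and identify $\mathcal K$ with $\mathcal C^3\times\mathbb R$. Let $h$ be the sum of the $h_j$, where $\eta_j$ is placed in the copy of $\mathcal C$ numbered $j$ modulo $3$ and every $\gamma_j$ is placed in the last coordinate. Since $\eta_j$ vanishes outside $I_j=\,]2^j,2^{j+2}[$, the motions that share a copy of $\mathcal C$ have disjoint supports in time. Hence $h$ is a motion, and
$$
G(h)=\sum_jG(h_j)+\sum_{m\ne j}(X_{mj}+Y_{mj}),\qquad
Y_{mj}=\int_{\min\{s,t\}}^{\max\{s,t\}}|\dot\gamma_m(s)-\dot\gamma_m(r)|\,\dot\gamma_j(r)\,dr\ge0.
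$$
Here $X_{mj}=\langle\dot\eta_m(s,z')\mid\eta_j(t,z)\rangle$ if $m\equiv j\pmod3$, and $X_{mj}=0$ otherwise.

Suppose that $X_{mj}\ne0$. Then $|m-j|\ge3$, $s\in I_m$, $t\in I_j$, and $X_{jm}=0$. Moreover, $|X_{mj}|\le M$, where $M=K_{k_m}K_{k_j}2^{(j-m)/2}$. Recall that $\dot\gamma_j(r)=K_{k_j}2^{-j/2}\max\{5-2^{-j}r,0\}$. If $j\ge m+3$, integration over $[5\cdot2^m,2^j]$ alone gives $Y_{mj}\ge3M/2$. If $m\ge j+3$, integration over $[4\cdot2^j,5\cdot2^j]$ alone gives $Y_{jm}\ge2M$. Therefore $G(h)\ge\sum_jG(h_j)$.

At an admissible pair $(t,z)$, set
$$
u^+=(z-F,h),\qquad x^+=(F,-\dot h),\qquad\phi=-\tfrac12\|F\|^2-\int_0^t\|\dot h\|^2.
$$
The left-hand side of (3.1) equals $G(h)-\langle F(s,z')\mid z-z'\rangle-\|\Delta F\|^2/2$, which is nonnegative by Proposition 3.6(i). Let $f$ interpolate these data. For $v\in\mathcal K$, set $x^-=(F,0)$ and $u^-=(0,v-h)\in\partial g(x^-)$.

At $(t,0)$ we have $f(x^+)=-\|F\|^2-\langle\dot h\mid h\rangle-\phi$ and $g(x^-)=0$. Testing (1.2) at $(x^+,x^-)$ gives $\mu(t)=O(\omega(t)\ln t)$, as in (3.11). Lemma 3.2 then applies to the starting point $(z,v)$, with $c_n=(F(n),0)$ and
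$$r_n=\big(F(n-1)-F(n),\ h(n)-h(n-1)-\dot h(n)\big).$$

(ii): Apply Lemma 3.4 once, to $S=T$ and $B$, and define every $h_j$ by rescaling this single motion. Then $F(t,z)=Tz$ for $t\ge2^7$. Summing (3.3) gives Proposition 3.6(i) with $\beta=0$ for all $s,t\ge2^7$ and $z,z'\in B$, and the bounds in Proposition 3.6(iii) hold with $\omega\equiv1$. The proof of (i) now applies to these pairs. $\square$

**Remark 3.9** The logarithmic threshold cannot be moved in either direction. Let $J$ be the rotation by $\pi/2$ of a plane, extended by $0$ on the orthogonal complement, and let $T=\operatorname{Id}/2+J/4$. On the circle of radius $r$ about the origin in that plane, the tangential component of $T$ equals $r/4$. A proximity operator is a gradient and has zero circulation, so it differs from $T$ by at least $r/4$ somewhere on the circle.

(a) Letting $r\to+\infty$ in Theorem 2.4(ii), we see that every pair $(f,g)$ whose limit is $T$ on all of $\mathcal H$ satisfies $\mu(t)/\ln t\to+\infty$. Thus $\omega$ cannot be taken bounded in Theorem 3.7(iii).

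(b) Apply Theorem 3.8(ii) with $\mathcal G=\mathbb R^2$ and the unit disc. We obtain $f,g\in\Gamma_0(\mathbb R^{21})$ with a finite value $\kappa_0$ of $\kappa$, such that $D$ is at uniform distance at least $1/4$ from every proximity operator. By (2.7), $\kappa_0>0$. Replacing $f$ by $\alpha^2f(\cdot/\alpha)$, where $\alpha>0$, multiplies $\mu$ by $\alpha^2$ and turns $D$ into $\alpha D(\cdot/\alpha)$. Hence every $\kappa\in\,]0,+\infty[$ occurs with a limit at distance at least $\sqrt\kappa/(4\sqrt{\kappa_0})$ from all proximity operators. The bound (2.7) is therefore optimal up to a constant factor. We do not claim that the constant $2$ or the dimension $21$ is best possible.

**Remark 3.10** Theorem 3.7 fails when $2\le\dim\mathcal H<+\infty$, so some auxiliary variables are needed in Theorem 3.8. Indeed, the operator $T$ of Remark 3.9 is surjective. If $x_n\to Tz$ and $y_n\to Tz$ for all $z$, then $\operatorname{dom}f$ and $\operatorname{dom}g$ are dense convex sets, hence equal to $\mathcal H$. Theorem 1.1 would then make $T$ a proximity operator.

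**Remark 3.11** The variational sum of Attouch, Baillon, and Théra [2] is defined as a limit of sums of Yosida approximations, so for two subdifferentials it is cyclically monotone. Theorem 3.7 shows that the generalized sum produced by (1.1) is a different object.

Theorem 3.8 can also be read as a statement about gradient descent. Let $\Phi$ be the Moreau envelope of $f^*$, so that $\nabla\Phi=\operatorname{prox}_f$, and let $v_n$ be the component of $q_n$ in $\mathcal K$. Then $x_{n+1}=\nabla\Phi(z,v_n)$, and
$$
v_0=0,\qquad v_{n+1}=v_n-\nabla_v\Phi(z,v_n),\qquad\nabla_z\Phi(z,v_n)\to Tz.
$$
Thus, along gradient descent in one variable of a jointly convex function with nonexpansive gradient, the gradient in the other variable can converge to an arbitrary firmly nonexpansive vector field.
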